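# Statistical Equivalence of Linear Discriminant Analysis and Multivariate Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear Discriminant Analysis (LDA) can be computed by regressing a class indicator matrix on the data. Results of this kind identify the solutions of two optimization problems. They do not make the statistical theory of regression available to LDA, because class labels do not follow a linear model. In this paper, we compare the two statistical problems themselves. For $k$ Gaussian classes with an unknown common covariance, a random linear map turns $n$ labeled samples into $m$ samples from a Gaussian linear model whose coefficient matrix is the least squares LDA solution. A similar map goes back. Once $\sqrt n$ and $\sqrt m$ differ by slightly more than $\sqrt k$, the maps are exact with high probability in every dimension $d$, and no other maps have a smaller worst-case error. At equal sample sizes, the Le Cam distance between the two problems is of order $\min\{1,k\sqrt{d/n}\}$. For fixed $k$, a covariance known up to a bounded factor, and any star-shaped constraint on the centered class means, the distance tends to zero if and only if these means can be estimated consistently. Consequences for LDA with an arbitrary convex penalty are derived.

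## 1. Introduction

Fisher (1936) observed that the two-class discriminant direction can be obtained by regressing the class label on the features. Hastie et al. (1994) used regression as a first step of multi-class LDA. Ye (2007) constructed an indicator matrix for which regression alone reproduces LDA under a rank condition, and called the method Least Squares LDA (LS-LDA). The algebraic relationship was developed further by Zhang et al. (2010) and Lee and Kim (2015).

The purpose of such a formulation is to bring the methods of regression into discriminant analysis. Ye (2007) proposed ridge, Laplacian and $L_1$ penalties on this basis. However, the guarantees for these methods assume a linear signal plus independent noise, and a class label is not of this form. The theory has therefore been rebuilt one method at a time: for the two-class lasso (Mai et al., 2012), for the group lasso (Gaynanova, 2020), and for the multi-class lasso and reduced-rank regression (Bing et al., 2026). The last paper points to the nonlinearity of the regression function as a source of difficulty. One classical transfer is known: the regression $F$-test remains valid for a discriminant function (Fisher, 1938). This raises the question of whether *every* procedure and *every* lower bound can be transferred.

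In this paper, we answer this question using Le Cam's comparison of experiments. The main results are as follows.

- Each problem can simulate the other at a cost of about $2\sqrt{nk}$ samples, with no condition on the dimension, covariance, class sizes or class separation. We find the exact worst-case error of the best simulation (Theorem 4.1).
- When no samples may be lost, we determine the order of the distance between the problems (Theorem 5.1). Under constraints on the class means, we show that equivalence holds exactly when the means are estimable (Theorem 5.2).
- LS-LDA with any convex penalty is within $O(k/\sqrt n)$ of the same estimator in an exact linear model (Theorem 6.1).

Several ingredients are known. Lemma 4.1 is the constructive half of the ordering of linear normal models due to Hansen and Torgersen (1974); see also Swensen (1980). Random rotations are used in average-case reductions by Brennan and Bresler (2020). Recentering at a pilot estimate is standard in asymptotic equivalence (Nussbaum, 1996; Meister, 2011), and Axelrod et al. (2024) study the related link between estimation and sample amplification. To our knowledge, the theorems above are new. The main new argument is Lemma 5.1, which turns an arbitrary local packing of the parameter set into a decision problem that separates LDA from regression.

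## 2. Overview of the Two Models

We are given independent samples $x_1,\dots,x_n\in\mathbb R^d$, which form the rows of $X$. Class $j$ contains $n_j\ge1$ of them, drawn from $N(\mu_j,\Sigma)$ with $\Sigma$ positive definite. Let $\pi_j=n_j/n$, $q=k-1\ge 1$, and

$$\mu=\sum_j\pi_j\mu_j,\qquad H_b=[\sqrt{\pi_1}(\mu_1-\mu),\dots,\sqrt{\pi_k}(\mu_k-\mu)].$$

The indicator matrix of Ye (2007) is

$$Y_3(ij)=\pi_j^{-1/2}\,1\{x_i\text{ is in class }j\}-\pi_j^{1/2}.$$

Let the columns of $Q\in\mathbb R^{k\times q}$ be an orthonormal basis of the vectors orthogonal to $(\sqrt{\pi_j})_j$. Set $Y_0=Y_3Q$ and $H=H_bQ$, so that $Y_3=Y_0Q^T$ and $H_b=HQ^T$. The parameter is $\theta=(\mu,H,\Sigma)$. It ranges over an arbitrary set $\Theta$.

For a matrix $F$ with $k$ columns, let $\mathcal L(F)$ denote the experiment of observing

$$X=FM^T+Z\Sigma^{1/2},\qquad M=[\mu,H],\tag{1}$$

where $Z$ is standard Gaussian, that is, has independent $N(0,1)$ entries. A direct calculation shows that the **LDA experiment** is

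$$\mathcal D_n=\mathcal L(F_0),\qquad F_0=[\mathbf 1,Y_0],\qquad F_0^TF_0=nI_k.$$

Two designs of the same size with the same Gram matrix differ by an orthogonal transformation of the rows, so they give equivalent experiments. In particular, $\mathcal D_n$ does not depend on the class sizes once it is written in terms of $\theta$.

Define

$$\Sigma_t=\Sigma+HH^T,\qquad W=\Sigma_t^{-1}H,\qquad \Omega=I_q-H^TW=(I_q+H^T\Sigma^{-1}H)^{-1}.$$

Then $WQ^T=\Sigma_t^{-1}H_b$ is the population LS-LDA solution. Since $W=\Sigma^{-1}H\Omega$, it has the same column space and the same nonzero rows as the matrix of Bayes directions.

The **regression experiment** $\mathcal R_m$ consists of $m$ independent pairs

$$x\sim N(\mu,\Sigma_t),\qquad y=W^T(x-\mu)+\epsilon,\qquad \epsilon\sim N(0,\Omega)\text{ independent of }x.\tag{2}$$

Every nondegenerate Gaussian regression with a standardized response has this form. In Eq. (2) we have $y\sim N(0,I_q)$ and $x\mid y\sim N(\mu+Hy,\Sigma)$. Hence $\mathcal R_m$ amounts to drawing $F=[\mathbf 1,Y]$, with $Y\in\mathbb R^{m\times q}$ standard Gaussian, and observing $F$ together with $\mathcal L(F)$. All sample sizes are assumed to be at least $k$.

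For experiments $\mathcal E=(P_\theta)$ and $\mathcal E'=(P'_\theta)$, the *deficiency* is

$$\delta(\mathcal E,\mathcal E')=\inf_K\sup_{\theta\in\Theta}\mathrm{TV}(KP_\theta,P'_\theta),$$

where $K$ ranges over randomized maps that do not depend on $\theta$ (Le Cam, 1986). For any prior and any loss in $[0,1]$, the Bayes risk in $\mathcal E$ exceeds that in $\mathcal E'$ by at most $\delta(\mathcal E,\mathcal E')$. The same holds for minimax risks. The *Le Cam distance* is the larger of the two deficiencies.

We write $\|\cdot\|$ for the spectral norm. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. We use the following bound (Davidson & Szarek, 2001). If $G\in\mathbb R^{N\times p}$ is standard Gaussian and $N\ge p$, then its singular values satisfy

$$P\Big(\max_i|s_i(G)-\sqrt N|>\sqrt p+t\Big)\le2e^{-t^2/2}.\tag{3}$$

## 3. The Two-Class Case

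When $k=2$, the response $Y_0$ takes two values and looks nothing like a Gaussian vector. Now apply to both $X$ and $Y_0$ a uniformly random rotation that fixes $\mathbf 1$. The noise in Eq. (1) keeps its distribution, while $Y_0$ becomes uniform among centered vectors of squared length $n$.

A Gaussian response differs from this only in its sum and its length, which fluctuate. In particular, LDA measures $H$ with precision $n$, and regression measures it with a random precision $n+O(\sqrt n)$.

There are three ways to handle this mismatch. We can discard a few samples (Section 4), correct it using an estimate of $H$ (Section 5), or bound its effect on a stable estimator (Section 6).

## 4. Conversion between LDA and Multivariate Linear Regression

**Lemma 4.1.** *Let $F\in\mathbb R^{N\times k}$ and $F'\in\mathbb R^{N'\times k}$ satisfy $F^TF\succeq F'^TF'$ and $N\ge N'+k$. Then there is a matrix $S$ with $SS^T=I_{N'}$ and $SF=F'$. If $X$ follows $\mathcal L(F)$, then $SX$ follows $\mathcal L(F')$. It can be computed in $O(Nk(d+k))$ arithmetic operations.*

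To convert labeled data into regression data, we draw Gaussian responses $Y$, find $S$ with $S[\mathbf 1,Y_0]=[\mathbf 1,Y]$, and return $(SX,Y)$. For the reverse conversion, the two designs exchange roles. The features are never mixed, so sparsity and any other structure in $W$ or $\Sigma_t$ is preserved.

**Theorem 4.1.** *Let $A=[\mathbf 1,Y]^T[\mathbf 1,Y]$, where $Y\in\mathbb R^{m\times q}$ is standard Gaussian. For every $d$ and every $\Theta$, these conversions give*

$$\delta(\mathcal D_n,\mathcal R_m)\le P(\lambda_{\max}(A)>n)\quad\text{if } n\ge m+k,$$

$$\delta(\mathcal R_m,\mathcal D_n)\le P(\lambda_{\min}(A)<n)\quad\text{if } m\ge n+k.$$

*If $\Theta$ is unrestricted, then for all $n$ and $m$ the lower limits of the two deficiencies as $d\to\infty$ are at least the respective right-hand sides.*

**Corollary 4.1.** *Let $t>0$ and $h=\sqrt k+1+2t$, and assume $\sqrt n\ge h+\sqrt k$. Put $m_-=\lfloor(\sqrt n-h)^2\rfloor$ and $m_+=\lceil(\sqrt n+h)^2\rceil$. Then $\delta(\mathcal D_n,\mathcal R_{m_-})$ and $\delta(\mathcal R_{m_+},\mathcal D_n)$ are at most $4e^{-t^2/2}$. Consequently, for every $\Theta$ and every loss in $[0,1]$, the minimax risks satisfy*

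$$\mathrm{Risk}(\mathcal R_{m_+})-4e^{-t^2/2}\le \mathrm{Risk}(\mathcal D_n)\le \mathrm{Risk}(\mathcal R_{m_-})+4e^{-t^2/2}.$$

*The same inequalities hold among polynomial-time procedures with real arithmetic and Gaussian sampling.*

If $k=o(n)$ and $t=\sqrt{2\log n}$, then $m_\pm=(1+o(1))n$. Sharp sample size thresholds therefore agree in the two problems, including their leading constants.

By the last part of Theorem 4.1, the gap $h$ cannot be substantially reduced in a statement that holds for all $d$. For fixed $k$, the central limit theorem shows that $|\sqrt n-\sqrt m|\to\infty$ is necessary. If $k/m$ tends to a limit in $(0,1)$, the extreme singular values of the design are $\sqrt m\pm\sqrt k+o(\sqrt m)$ (Geman, 1980; Silverstein, 1985). The coefficient of $\sqrt k$ is thus optimal.

## 5. Relationship at Equal Sample Sizes

Let $\Delta_n$ be the Le Cam distance between $\mathcal D_n$ and $\mathcal R_n$, and assume $n\ge2k$. We show that $\Delta_n$ is governed by the minimax error for the centered class means in $\mathcal D_n$:

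$$\varepsilon_n=\inf_{\tilde H}\sup_{\theta\in\Theta}\mathbb E\min\{1,\|\Sigma^{-1/2}(\tilde H-H)\|_F\}.$$

**Theorem 5.1.** *For every $\Theta$,*

$$\Delta_n\le C\big(\sqrt k\,\varepsilon_{\lfloor n/2\rfloor}+k^2/n\big).$$

*If $\Theta$ is unrestricted, then*

$$c\min\{1,k\sqrt{d/n}\}\le\Delta_n\le C\min\{1,k\sqrt{d/n}\}.$$

Without constraints, the two problems are thus asymptotically equivalent if and only if $k^2d=o(n)$. For Gaussian data, the rank condition of Ye (2007) holds exactly when $d\ge n-1$. In that regime, the extra samples of Section 4 are indispensable.

Constraints on the means can restore equivalence in high dimensions. Let $\Theta=\mathcal M\times\mathcal H\times\mathcal S$, where $\Sigma\preceq\kappa\Sigma'$ for all $\Sigma,\Sigma'\in\mathcal S$. Fix $\Sigma_0\in\mathcal S$ and put $\|H\|_0=\|\Sigma_0^{-1/2}H\|_F$.

Call a radius $u\ge n^{-1/2}$ *crowded* if some closed $\|\cdot\|_0$-ball of radius $u$ contains at least $\exp(8nu^2)$ points of $\mathcal H$ at mutual distances at least $u/2$. A crowded radius is the usual obstruction to estimation. The next lemma shows that it also obstructs equivalence.

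**Lemma 5.1.** *Let $u$ be crowded and let $v=\min\{1,u\}$. Then $\varepsilon_n\ge3v/16$, and*

$$\delta(\mathcal R_n,\mathcal D_n)\ge cv^3-Cn^{-1/2},$$

*where $c$ and $C$ depend only on $k$.*

A set is *star-shaped* if it contains the segments joining one of its points to all the others. Convex sets, sets of sparse matrices and sets of low-rank matrices are examples. The main result of this section is as follows.

**Theorem 5.2.** *Let $\Theta=\mathcal M\times\mathcal H\times\mathcal S$ be as above. There are constants $c,C$ and an integer $\nu$, depending only on $k$ and $\kappa$, such that $\Delta_n\ge c\,\varepsilon_{\nu n}^3-Cn^{-1/2}$ for every $\mathcal H$. If $\mathcal H$ is star-shaped, then*

$$c\,\varepsilon_n^3-Cn^{-1/2}\le\Delta_n\le C\varepsilon_n+Cn^{-1/2}.$$

*Hence, for fixed $k$ and $\kappa$ and any sequence of dimensions and star-shaped sets, $\Delta_n\to0$ if and only if $\varepsilon_n\to0$.*

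For example, suppose that the class means differ in at most $s$ unknown features, and that the eigenvalues of $\Sigma$ lie between two positive constants. The usual rate for sparse normal means then shows that equivalence holds if and only if $s\log(ed/s)=o(n)$.

## 6. Applications to Least Squares LDA

Corollary 4.1 allows any regression method to be run on converted data with its guarantee intact. For instance, the knockoff+ filter controls the false discovery rate at a chosen level $\alpha$ in a Gaussian linear model with an intercept, a full-rank design and $m\ge2d+1$ (Barber & Candès, 2015). For two classes and $m_-\ge2d+1$, it therefore selects nonzero coordinates of $\Sigma^{-1}(\mu_1-\mu_2)$ with false discovery rate at most $\alpha+4e^{-t^2/2}$, for every $\Sigma$.

The next lemma turns a bound on regression error into a bound on the quality of the reduced space.

**Lemma 6.1.** *Let $J$ be a class drawn with probabilities $\pi_j$, and let $x\sim N(\mu_J,\Sigma)$. For a fixed $B\in\mathbb R^{d\times q}$, put $\eta=\|\Sigma_t^{1/2}(B-W)\Omega^{-1/2}\|_F$. Then*

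$$I(J;x)-I(J;B^Tx)\le\eta^2/2,$$

*and the Bayes error based on $B^Tx$ exceeds the Bayes error based on $x$ by at most $\eta/2$.*

For convex penalties, no conversion needs to be carried out. Let $\tilde X$ be the centered data matrix and let $S_t=\tilde X^T\tilde X/n$. Penalized LS-LDA computes

$$\hat B\in\arg\min_{B\in\mathbb R^{d\times k}}\ \|Y_3-\tilde XB\|_F^2+\mathrm{pen}(B).\tag{4}$$

Express $X$ and $Y_0$ in a uniformly random orthonormal basis of $\mathbf 1^\perp$, and call the results $X_c$ and $Y_c$. Replacing $(\tilde X,Y_3)$ by $(X_c,Y_cQ^T)$ leaves the objective in Eq. (4) unchanged.

**Theorem 6.1.** *Let $n\ge2k$. On an enlarged probability space there is a standard Gaussian matrix $G$, independent of $X_c$, such that for all $t>0$,*

$$Y_c=X_cW+(G+\Gamma)\Omega^{1/2},\qquad P\big(\|\Gamma\|>C(\sqrt k+t)\big)\le Ce^{-t^2/2}.$$

*Let the penalty be convex, and let $\tilde B$ be a minimizer of Eq. (4) for the design $X_c$ and the response $(X_cW+G\Omega^{1/2})Q^T$. Then, with probability at least $1-Ce^{-t^2/2}$,*

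$$\|S_t^{1/2}(\hat B-\tilde B)\|_F^2\le \frac{C(k+t^2)\operatorname{trace}(\Omega)}{n}\le\frac{Ck(k+t^2)}{n}.$$

Given $X_c$, the estimator $\tilde B$ comes from an exact fixed-design Gaussian linear model with Gram matrix $nS_t$. Every prediction bound for that model therefore applies to the ridge, Laplacian and sparse extensions proposed by Ye (2007), up to the displayed error. This step needs none of the conditions on class balance, pairwise separation, means and eigenvalues used in the lasso analysis of Bing et al. (2026).

## 7. Conclusion and Discussion

We have shown that Gaussian LDA and Gaussian multivariate regression are the same statistical and computational problem, up to a change of about $\sqrt k$ in the square root of the sample size. Under the conditions of Theorem 5.2, this change can be avoided exactly when the class means are estimable.

Some questions remain. The exponents $1$ and $3$ in Theorem 5.2 do not match, and its constants depend on $k$. When a constraint couples $H$ with an unknown $\Sigma$, Theorems 4.1, 5.1 and 6.1 still apply, but we have not characterized equivalence at equal sample sizes. Finally, the conversions rely on Gaussian noise with a common covariance and on fully labeled data.

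## Appendix

### A. Proof of Lemma 4.1

*Proof.* Stack $F'$, the matrix $(F^TF-F'^TF')^{1/2}$, and $N-N'-k$ zero rows. The result has the same size and Gram matrix as $F$, so it equals $OF$ for some orthogonal $O$. Matching the columns one at a time writes $O$ as a product of at most $k$ Householder reflections. A Cholesky factor may replace the square root, which gives the operation count.

Let $S$ consist of the first $N'$ rows of $O$. Then $SF=F'$, and $SZ$ is standard Gaussian. □

### B. Proof of Theorem 4.1 and Corollary 4.1

*Proof.* Condition on the regression design $F$. If $\lambda_{\max}(A)\le n$, Lemma 4.1 converts $\mathcal L(F_0)$ exactly into $\mathcal L(F)$. If $\lambda_{\min}(A)\ge n$, it converts $\mathcal L(F)$ exactly into $\mathcal L(F_0)$. Returning an arbitrary output otherwise gives the two upper bounds.

For the lower bounds, fix $\Sigma=I$ and give $M$ independent $N(0,\tau^2)$ entries. Under a design with Gram matrix $A$, the posterior of $Mw$ is Gaussian with covariance $\big(w^T(A+\tau^{-2}I)^{-1}w\big)I_d$. This remains true when the unit vector $w$ depends on the data. Among balls of a given radius, the one centered at the posterior mean has the largest posterior probability. In both decision problems below, we let $\tau\to\infty$ and then $d\to\infty$.

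First let $n'>n$. The action is a unit vector $w$ together with a vector $a$, and it succeeds if $\|a-Mw\|^2\le d/n'$.

- In $\mathcal D_n$, the success probability is at most $P(\chi_d^2\le dn/n')$, which tends to zero.
- In $\mathcal R_m$, take a top eigenvector $w$ of $A$ and $a=X^TFw/\lambda_{\max}(A)$. Then $a-Mw\sim N(0,I_d/\lambda_{\max}(A))$, so the success probability has lower limit at least $P(\lambda_{\max}(A)>n')$.

Letting $n'\downarrow n$ proves the first lower bound.

Next let $0<n'<n$. The action is a matrix $\tilde M$, and it succeeds if $\|\tilde M-M\|^2\le d/n'$.

- In $\mathcal D_n$, the estimate $X^TF_0/n$ succeeds with probability tending to one, by Eq. (3).
- In $\mathcal R_m$, take for $w$ a bottom eigenvector of $A$. Success requires $\|\tilde Mw-Mw\|^2\le d/n'$, so its probability has upper limit at most $P(\lambda_{\min}(A)\ge n')$.

Letting $n'\uparrow n$ proves the second lower bound.

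For the corollary, let $g\in\mathbb R^m$ be standard Gaussian and independent of $Y$. By rotation invariance, $A$ is distributed as the Gram matrix of $[\sqrt m\,g/\|g\|,Y]$. This matrix is at spectral distance $|\|g\|-\sqrt m|$ from $[g,Y]$. Two applications of Eq. (3) place all its singular values within $h$ of $\sqrt m$, except with probability $4e^{-t^2/2}$. Finally, $n\ge m_-+k$ and $m_+\ge n+k$, so the theorem applies. □

### C. Proof of Theorem 5.1

*Proof.* **Upper bound.** Let $n'=\lfloor n/2\rfloor$ and $s=\sqrt{n-n'}$. Let $F_1$ be an $n'\times k$ design with Gram matrix $n'I$. After a known rotation, $\mathcal D_n$ has a design with three row blocks: $F_1$, $sI_k$ and zero.

For the regression design $F=[\mathbf 1,Y]$, put

$$a=Y^T\mathbf 1,\qquad \Xi=Y^TY-nI-aa^T/s^2.$$

We have $\mathbb E\,aa^T=nI$, $\mathbb E(aa^T)^2=n^2(k+1)I$ and $\mathbb E(Y^TY-nI)^2=nkI$. Hence $\mathbb E\,\Xi^2\preceq CnkI$. The event $\mathcal G=\{\|\Xi\|\le s^2\}$ therefore fails with probability at most $Ck^2/n$. On $\mathcal G$, define

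$$B=\begin{pmatrix}s&a^T/s\\0&(s^2I+\Xi)^{1/2}\end{pmatrix}.$$

Then $B^TB=F^TF-n'I$. After a rotation determined by $F$, the regression design thus has the blocks $F_1$, $B$ and zero.

Write $B-sI=[0,D]$ with $D\in\mathbb R^{k\times q}$. The two experiments now differ only by a shift $DH^T$ in the mean of the second block. Moreover,

$$D^TD\preceq(aa^T+\Xi^2)/s^2,\qquad\text{so}\qquad \mathbb E[D^TD\,1_{\mathcal G}]\preceq CkI.$$

The first block is a copy of $\mathcal D_{n'}$, and its conditional law does not depend on $F$. Compute an estimate $\tilde H$ from it. To pass from LDA to regression, draw $F$, add $D\tilde H^T$ to the second block, and rotate back. To pass in the other direction, subtract $D\tilde H^T$.

Given $F$ and the first block, the output and its target are Gaussian with the same covariance. Their total variation distance is at most

$$\min\{1,\|D(\tilde H-H)^T\Sigma^{-1/2}\|_F\}.$$

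Averaging over $F$ with Jensen's inequality gives $C\sqrt k\min\{1,\|\Sigma^{-1/2}(\tilde H-H)\|_F\}$. Averaging over the first block, optimizing $\tilde H$ and adding $P(\mathcal G^c)$ proves the first claim.

The estimate $X^TY_0/n$ shows that $\varepsilon_n\le\sqrt{qd/n}$. This gives the unrestricted upper bound, since $k^2/n\le k\sqrt{d/n}$ whenever the latter is at most one.

**Lower bound.** Fix $\mu=0$ and $\Sigma=I$, and give $H$ the diffuse Gaussian prior of Appendix B. One available action is to pass, with payoff $1/2$. Every other action consists of an estimate $\tilde H$ and an orthogonal projection $\Pi$ of some rank $p\ge1$. Its payoff is one if $n\|(\tilde H-H)\Pi\|_F^2$ is at most the median of $\chi^2_{dp}$, and zero otherwise. In $\mathcal D_n$, every action has posterior expected payoff at most $1/2$ in the diffuse limit.

Let $\lambda$ be a uniformly chosen eigenvalue of $(Y^TY-nI)/\sqrt{nk}$. Then $\mathbb E\lambda=0$ and $\mathbb E\lambda^2=1$, and Eq. (3) gives $\mathbb E\lambda^4\le C$. Hölder's inequality yields $\mathbb E\lambda_+=\mathbb E|\lambda|/2\ge c$. By the Paley–Zygmund inequality, $P(\lambda\ge c_0)\ge c_0$ for some absolute $c_0\in(0,1)$.

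Put $\eta=c_0\sqrt{k/n}$. In $\mathcal R_n$, let $\Pi$ project onto the eigenvectors of $Y^TY$ with eigenvalue at least $n(1+\eta)$. Its rank satisfies $\mathbb Ep\ge c_0q$. Pass if $p=0$, and otherwise use the least squares estimate of $H$.

Given $Y$, the statistic $n\|(\tilde H-H)\Pi\|_F^2$ is stochastically at most $\chi^2_{dp}/(1+\eta)$. The median of $\chi^2_N$ is at least $cN$, and its density is at least $c/\sqrt N$ on the interval of length $\sqrt N$ to the right of the median. The conditional payoff therefore exceeds $1/2$ by at least

$$c\min\{1,\eta\sqrt{dp}\}\ge c\,\frac pq\min\{1,\eta\sqrt{dq}\}.$$

Taking expectations gives $\delta(\mathcal D_n,\mathcal R_n)\ge c\min\{1,k\sqrt{d/n}\}$. □

### D. Proof of Lemma 5.1

*Proof.* Constants in this proof may depend on $k$. The idea is that the random precision of regression adds variability to the log posterior probability of the true parameter. A convex loss detects this variability.

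**Step 1: a finite problem.** Fix $\mu\in\mathcal M$ and $\Sigma=\Sigma_0$. Rescale to $\vartheta=\sqrt n\,\Sigma_0^{-1/2}H$, and put $\rho=\sqrt n\,u\ge1$. Give $\vartheta$ the uniform prior on a set $\mathcal T$ of exactly $\lceil e^{8\rho^2}\rceil$ of the packing points. These lie in a Frobenius ball of radius $\rho$ and are at mutual distances at least $\rho/2$.

By sufficiency, both experiments reduce to observing $B$ and $\vartheta B+Z$, with $Z\in\mathbb R^{d\times q}$ standard Gaussian. In $\mathcal D_n$ we have $B=I$. In $\mathcal R_n$ we have $B=(Y^TY/n)^{1/2}$, independent of $(\vartheta,Z)$.

In $\mathcal D_n$ the mutual information is at most $\rho^2/2$. By Fano's inequality, every estimator satisfies

$$P(\|\tilde\vartheta-\vartheta\|_F\ge\rho/4)\ge1-\frac{\rho^2/2+\log2}{8\rho^2}\ge\frac34.\tag{5}$$

This proves $\varepsilon_n\ge3v/16$.

**Step 2: the log posterior.** Write $D=\vartheta'-\vartheta$, so that $\|D\|_F\le2\rho$. The posterior probability of the true parameter is $e^{-\Lambda(B)}$, where

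$$\Lambda(B)=\log\sum_{\vartheta'\in\mathcal T}\exp\Big(\operatorname{tr}(Z^TDB)-\tfrac12\|DB\|_F^2\Big).$$

Let $\langle\cdot\rangle$ denote the average over $\vartheta'$ under the posterior at $B=I$. Define the $q\times q$ matrices

$$U=\langle D\rangle^TZ,\qquad V=\langle D^TD\rangle.$$

They depend only on $(\vartheta,Z)$. Jensen's inequality and the identity $2(B-I)=(B^2-I)-(B-I)^2$ give

$$\Lambda(B)-\Lambda(I)\ge\tfrac12\operatorname{tr}\big((U-V)(B^2-I)\big)-\tfrac12\operatorname{tr}\big(U(B-I)^2\big).\tag{6}$$

We have $\|V\|_F\le4\rho^2$. Given $\vartheta$, each entry of $U$ is bounded by the largest absolute value of $|\mathcal T|$ centered Gaussians with standard deviations at most $2\rho$. Hence $\mathbb E\|U\|_F^4\le C\rho^8$.

Gaussian integration by parts gives $\mathbb E\operatorname{tr}U=\mathbb E\big[\langle\|D\|_F^2\rangle-\|\langle D\rangle\|_F^2\big]$. Since $\langle D\rangle$ is the error of the posterior mean, Eq. (5) implies

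$$\mathbb E\operatorname{tr}(V-U)=\mathbb E\|\langle D\rangle\|_F^2\ge3\rho^2/64.\tag{7}$$

**Step 3: the added variability.** Put $\sigma=\rho^2/(v\sqrt n)$, so that $\sigma\ge\rho\ge v\sqrt n$. Let $b_\vartheta=\mathbb E[\Lambda(I)\mid\vartheta]$, and define

$$\xi=\frac{\Lambda(I)-b_\vartheta}{\sigma},\qquad \zeta=\frac{\operatorname{tr}\big((U-V)(B^2-I)\big)}{2\sigma},$$

with $B$ distributed as in $\mathcal R_n$. The function $\Lambda(I)$ is $2\rho$-Lipschitz in $Z$, so Gaussian concentration gives $\mathbb E\xi^4\le C$.

For a fixed symmetric matrix $N$, the variable $\operatorname{tr}(N(B^2-I))$ has mean zero and variance

$$2\|N\|_F^2/n\ge2(\operatorname{tr}N)^2/(qn).$$

Also, $\mathbb E\|B^2-I\|_F^4\le C/n^2$. Taking for $N$ the symmetric part of $U-V$ and using Eq. (7), we obtain

$$\mathbb E[\zeta\mid\vartheta,Z]=0,\qquad\mathbb E\zeta^2\ge cv^2,\qquad\mathbb E\zeta^4\le Cv^4.$$

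By the Cauchy–Schwarz and Markov inequalities, there is a constant $K$ with

$$\mathbb E\big[\zeta^2\,1\{|\xi|\le K,\ |\zeta|\le K\}\big]\ge cv^2/2.$$

Let $\phi(x)=\log(1+e^x)$. This function is positive, increasing, convex and 1-Lipschitz, and $\phi''$ is bounded away from zero on $[-2K,2K]$. Since $\mathbb E[\phi'(\xi)\zeta]=0$, Taylor's formula gives

$$\mathbb E\phi(\xi+\zeta)\ge\mathbb E\phi(\xi)+c_1v^2.\tag{8}$$

**Step 4: the decision problem.** The action is a probability vector $a$ on $\mathcal T$. For a number $L>0$ chosen below, the loss is

$$\frac1L\min\Big\{L,\ \phi\Big(\frac{-\log a(\vartheta)-b_\vartheta}{\sigma}\Big)\Big\}\in[0,1].$$

In $\mathcal D_n$, reporting the posterior has risk at most $\mathbb E\phi(\xi)/L$.

In $\mathcal R_n$, every rule satisfies $\mathbb E[a(\vartheta)e^{\Lambda(B)}]=1$, as is seen by conditioning on the data. Therefore

$$\mathbb E(\log a(\vartheta)+\Lambda(B))_+\le1.$$

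This is the device behind the converse bound of Verdú and Han (1994).

Because $\|B-I\|_F\le\|B^2-I\|_F$, the last term of Eq. (6), divided by $\sigma$, has expected absolute value at most $C\rho^2/(n\sigma)=Cv/\sqrt n$. The function $\min\{L,\phi\}$ is increasing and 1-Lipschitz. Hence every rule in $\mathcal R_n$ satisfies

$$L\cdot\text{risk}\ \ge\ \mathbb E\min\{L,\phi(\xi+\zeta)\}-\frac1\sigma-\frac{Cv}{\sqrt n}\ \ge\ \mathbb E\phi(\xi)+c_1v^2-\frac C{L^3}-\frac C{v\sqrt n}.$$

The second inequality uses Eq. (8) and $(\phi-L)_+\le\phi^4/L^3$.

Take $L=K'/v$, with the constant $K'$ so large that $C/L^3\le c_1v^2/2$. The Bayes risk in $\mathcal R_n$ then exceeds that in $\mathcal D_n$ by at least $cv^3-Cn^{-1/2}$. □

### E. Proof of Theorem 5.2

*Proof.* Constants may depend on $k$ and $\kappa$. Let $u_n$ be the supremum of $n^{-1/2}$ and all crowded radii, and let $v_n=\min\{1,u_n\}$. Lemma 5.1 gives

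$$\Delta_n\ge cv_n^3-Cn^{-1/2},\qquad v_n\le C(\varepsilon_n+n^{-1/2}).\tag{9}$$

Both inequalities are trivial if no radius is crowded.

We next show that $\varepsilon_{\nu n}\le Cv_n$ for $\nu=\lceil1536\kappa\rceil$. This is the standard local entropy argument (Birgé, 1983; Neykov, 2023). We may assume $u_n<1$.

Put $\eta=2u_n$, and let $\mathcal N$ be a maximal subset of $\mathcal H$ with mutual distances at least $\eta$. No radius $u\ge\eta$ is crowded. The part of $\mathcal H$ in a ball of radius $u$ is therefore covered by at most $e^{8nu^2}$ open balls of radius $u/2$. By iteration, a ball of radius $2^j\eta$ contains at most $\exp(11\cdot4^jn\eta^2)$ points of $\mathcal N$.

In $\mathcal D_{\nu n}$, let $\hat H$ be the least squares estimate of $H$. The columns of its error are independent $N(0,\Sigma/(\nu n))$ vectors. In the inner product of $\|\cdot\|_0$, the error has variance at most $\kappa/(\nu n)$ in every unit direction.

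Let $\tilde H$ be a point of $\mathcal N$ nearest to $\hat H$, and let $H_0\in\mathcal N$ be within $\eta$ of $H$. A point at distance $\ell\ge4\eta$ from $H_0$ can be selected only if the error in its direction is at least $\ell/4$. This has probability at most $\exp(-\nu n\ell^2/(32\kappa))$. For $j\ge3$, a union bound gives

$$P\big(2^{j-1}\eta\le\|\tilde H-H_0\|_0<2^j\eta\big)\le\exp\Big(4^jn\eta^2\Big(11-\frac{\nu}{128\kappa}\Big)\Big)\le e^{-4^j}.$$

Thus $\mathbb E\|\tilde H-H\|_0\le C\eta$, and so $\varepsilon_{\nu n}\le Cv_n$. Together with Eq. (9), this proves the first claim.

Now let $\mathcal H$ be star-shaped about $H_*$. Let $n'\in\{\lfloor n/2\rfloor,n\}$ and $\lambda=\sqrt{n'/(\nu n)}$. If $\hat H$ is the least squares estimate in $\mathcal D_{n'}$, then $H_*+\lambda(\hat H-H_*)$ is distributed as the least squares estimate in $\mathcal D_{\nu n}$ at the parameter $H_*+\lambda(H-H_*)\in\mathcal H$. Apply the estimator above and undo the scaling. Since $\lambda\ge c$, this gives $\varepsilon_{n'}\le Cv_n$.

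The case $n'=n$ and Eq. (9) give the lower bound. The case $n'=\lfloor n/2\rfloor$, Theorem 5.1 and Eq. (9) give the upper bound. □

### F. Proof of Lemma 6.1

*Proof.* Choose linear coordinates $(x',x'')$ for $x$ such that $x'$ carries the same information as $B^Tx$. Writing $h$ for differential entropy, the information lost is

$$h(x''\mid x')-h(x''\mid x',J).$$

Here $x$ equals $\mu+Hy$ plus Gaussian noise, where $y$ is the row of $Y_0$ for class $J$. This code has mean zero and covariance $I_q$.

Replace $y$ by a standard Gaussian vector. The second entropy and the covariance of $x$ do not change. The first entropy can only increase, since the Gaussian law maximizes conditional entropy for a given joint covariance. In the resulting model, Eq. (2), the information lost is

$$h(y\mid x')-h(y\mid x)\le\tfrac12\log\frac{\det\big(\Omega+(B-W)^T\Sigma_t(B-W)\big)}{\det\Omega}\le\frac{\eta^2}2.$$

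The increase in Bayes error is at most the expected total variation distance between the posteriors of $J$ given $x$ and given $x'$. By Pinsker's and Jensen's inequalities, this is at most $\eta/2$. □

### G. Proof of Theorem 6.1

*Proof.* Let $N=n-1\ge2q$. By appending independent noise features, we may assume $d\ge q$. We have $X_c=Y_cH^T+Z_0\Sigma^{1/2}$, where $Z_0$ is standard Gaussian and independent of $Y_c$. The matrix $Y_c/\sqrt n$ is a uniformly random orthonormal frame.

Write $\Sigma^{-1/2}H=UK$, where $U^TU=I_q$ and $K=(H^T\Sigma^{-1}H)^{1/2}$. Put

$$Z=Z_0U,\qquad Z_\perp=Z_0(I-UU^T),$$

$$V=(Y_cK+Z)\Omega^{1/2},\qquad G_0=(Y_c-ZK)\Omega^{1/2}.$$

Since $\Omega=(I+K^2)^{-1}$ and $W=\Sigma^{-1/2}UK\Omega$, direct substitution shows the following.

- $Y_c-X_cW=G_0\Omega^{1/2}$.
- $X_c$ is a function of $(V,Z_\perp)$, and $Z_\perp$ is independent of $(V,G_0)$.
- $[V,G_0]$ equals $[Y_c,Z]$ times a fixed orthogonal matrix. Its law is invariant under orthogonal transformations of the rows.

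We can represent $Y_c$ as $\sqrt n\,Y'(Y'^TY')^{-1/2}$, with $Y'$ standard Gaussian and independent of $Z$. Apply Eq. (3) to $Y'$ and to $[Y',Z]$. Except with probability $4e^{-t^2/2}$, all singular values of $[V,G_0]$ are within $\tau=C(\sqrt k+t)$ of $\sqrt N$.

Let $\Pi$ project onto the column space of $V$. On the same event, $\|\Pi G_0\|\le6\tau$. Indeed, if $\tau\le\sqrt N/2$, then $\|V^TG_0\|\le3\tau\sqrt N$ and $s_{\min}(V)\ge\sqrt N/2$. Otherwise $\|G_0\|\le3\tau$.

The matrix $(I-\Pi)G_0$ has full column rank almost surely. Write its polar decomposition as $OT$. On the same event, $\|T-\sqrt N I\|\le7\tau$. By invariance, given $V$, the frame $O$ is uniform in the orthogonal complement of the columns of $V$.

Let $G'$ be a new standard Gaussian $N\times q$ matrix, and set

$$T'=\big(G'^T(I-\Pi)G'\big)^{1/2},\qquad G=\Pi G'+OT'.$$

The orthonormal polar factor of a Gaussian matrix is uniform and independent of its Gram matrix. Hence $G$ is standard Gaussian given $(V,Z_\perp)$, and so it is independent of $X_c$. Moreover,

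$$\Gamma=G_0-G=\Pi G_0-\Pi G'+O(T-T').$$

By Eq. (3), both $\|\Pi G'\|$ and $\|T'-\sqrt NI\|$ are at most $2\sqrt q+t$, except with probability $4e^{-t^2/2}$. This proves the first claim.

For the second, let $B_1$ and $B_2$ be minimizers for the design $X_c$ and the responses $R_1$ and $R_2$. Adding their optimality conditions and using convexity of the penalty gives

$$\|X_c(B_1-B_2)\|_F^2\le\operatorname{tr}\big((R_1-R_2)^TX_c(B_1-B_2)\big).$$

It follows that

$$\|X_c(\hat B-\tilde B)\|_F^2\le\|\Gamma\Omega^{1/2}Q^T\|_F^2\le\|\Gamma\|^2\operatorname{tr}\Omega.$$

Since $X_c^TX_c=nS_t$ and $\operatorname{tr}\Omega\le q$, the proof is complete. □
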